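\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\title{Equitability, noise, and the\\ uniqueness of mutual information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dependence measure is called ``equitable'' if its value reflects how noisy a relationship is, and not what form the relationship takes. Kinney and Atwal proved that one formalization of this idea cannot be satisfied, and recommended mutual information instead. This left open whether another way of measuring noise, a narrower noise model, or some tolerance for error might favor a different measure. Here we answer this question for rank-based measures. We let the size of the noise be given by an arbitrary scale functional obeying mild regularity conditions. We ask only that, of two relationships with the same response distribution, the less noisy one receive the higher score. If a rank-based measure does this under independent additive noise, then the size of the noise must be the exponential of its entropy. If the measure also does this when the noise varies with the predictor, and has a weak continuity property, then it is a strictly increasing function of mutual information. Both conclusions are stable. However noise is measured, if some rank-based measure resolves noise ratios above $e^{\eps}$, then mutual information resolves noise ratios above $e^{20\eps}$. Self-equitability and the Data Processing Inequality are not assumed; they follow from equitability.
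\end{abstract}

\section*{Introduction}

Suppose that many pairs of real quantities $x$ and $y$ have been measured, and that these pairs are to be sorted by strength of association. Reshef et al.\ \cite{Reshef11} proposed that the score used for sorting should be ``equitable'': it should respond to the amount of noise in a relationship $y=f(x)+\eta$, but not to the form of $f$. They measured noise through the squared correlation $R^2$ between $y$ and $f(x)$, and introduced a rank-based statistic, the maximal information coefficient (MIC), with this goal in mind.

Kinney and Atwal \cite{KA} proved that no nontrivial dependence measure is a function of $R^2$ on all such relationships. They replaced this requirement with an invariance condition, ``self-equitability,'' which follows from the Data Processing Inequality (DPI). Mutual information meets their condition and MIC does not.

Their argument did not end the debate. The impossibility proof lets the noise depend on $f(x)$ so freely that $f$ is not identifiable \cite{Murrell}. It also concerns only exact equitability, whereas approximate equitability would serve in practice \cite{Reshef20}. On the positive side, self-equitability makes no reference to the amount of noise, and it does not single out mutual information. The maximal correlation, the copula correlation \cite{Ding} and the Hellinger correlation \cite{Geenens} are all self-equitable, and they sort relationships in different orders. The original question has therefore remained open. For which notions of ``noisy'' does an equitable measure exist, and which measures are equitable?

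Here we answer this question for measures that depend only on ranks, a class containing both MIC and mutual information. After reviewing mutual information, we state a minimal definition of equitability in which the way noise is measured is left unspecified and errors are tolerated. We then prove that, even under independent additive noise, the definition can be met only if noise is measured by its entropy, up to a fixed multiple of the tolerance (Theorem \ref{thm:noise}). Thus, for every notion of noise, mutual information is within a universal factor of the most equitable rank-based measure. Next we allow the noise to vary with $x$, and prove that the regular, exactly equitable measures are the continuous, strictly increasing functions of mutual information (Theorem \ref{thm:unique}). Finally, we illustrate the obstructions with simple examples. As in \cite{KA}, all statements concern the large data limit.

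\section*{Mutual information}

Logarithms are natural throughout. The entropy of a variable $\eta$ with density $q$ is $h[\eta]=h(q)=-\int q\log q$. When $h[y]$ is finite, the mutual information between $x$ and $y$ can be written as
\begin{equation}
I[x;y]=h[y]-\langle h[y|x]\rangle, \label{eq:MI}
\end{equation}
where $h[y|x]$ is the entropy of the conditional density at a given $x$ and the brackets average over $x$. If $y=f(x)+\eta$ with $\eta$ independent of $x$, then $I[x;y]=h[y]-h[\eta]$. Linfoot's squared correlation \cite{Linfoot} then has the same form as $R^2$:
\begin{equation}
1-e^{-2I[x;y]}=1-\left(\frac{e^{h[\eta]}}{e^{h[y]}}\right)^2,
\qquad
R^2[f(x);y]=1-\left(\frac{\sigma[\eta]}{\sigma[y]}\right)^2. \label{eq:two}
\end{equation}
The two differ only in whether size is measured by $e^h$ or by the standard deviation $\sigma$.

For variables with continuous distribution functions $F_x$ and $F_y$, the law of $(F_x(x),F_y(y))$ is called their copula. Mutual information depends only on the copula $C$. It equals $\iint W\log W$ if $C$ has a density $W$, and is infinite otherwise. An $n\times n$ \emph{checkerboard} is a copula whose density is constant on each cell of the regular $n\times n$ grid. Let $C_n$ be the checkerboard giving each cell the same probability as $C$. We will use the standard fact that $I(C_n)\to I(C)$ as $n\to\infty$ through powers of two \cite{Gray}.

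\section*{A minimal definition of equitability}

\begin{definition}
A dependence measure $D[x;y]\in[-\infty,\infty]$, defined for real variables with continuous distribution functions, is \textbf{rank-based} if it depends only on the copula of $x$ and $y$.
\end{definition}

Such a measure is unchanged by strictly increasing transformations of either variable. Examples include the population versions of MIC \cite{Reshef16}, Spearman's correlation and Chatterjee's correlation \cite{Chatterjee}. Every symmetric self-equitable measure is rank-based \cite{KA}. We do not assume symmetry.

Next we say what may count as the size of a noise term. Let $\cP$ be the set of densities on $\mathbb{R}$ satisfying $q(t)\le Be^{-|t|/B}$ for some $B$. It contains the Gaussian, Laplace and uniform densities. We write $q_n\to q$ in $\cP$ if $\int|q_n-q|\to0$ and a single $B$ serves for all $n$.

\begin{definition}
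A \textbf{noise scale} is a function $S:\cP\to(0,\infty)$, written $S(q)$ or $S[\eta]$, such that
\begin{itemize}
\item[(S1)] $S[a\eta+b]=aS[\eta]$ for all $a>0$ and all real $b$;
\item[(S2)] $S(q_n)\to S(q)$ whenever $q_n\to q$ in $\cP$;
\item[(S3)] $S(q)\to\infty$ as $\sup q\to0$.
\end{itemize}
We normalize $S$ to equal $1$ on the uniform density on $[0,1]$, and write $s=\log S$.
\end{definition}

Condition (S1) is the usual equivariance of a measure of dispersion \cite{BL}, and (S3) says that thinly spread noise is large. After normalization, the standard deviation, the mean absolute deviation and Gini's mean difference are noise scales. So are $e^h$ and the R\'enyi lengths $(\int q^\alpha)^{1/(1-\alpha)}$ for $0<\alpha<\infty$, $\alpha\ne1$. In each case (S2) follows from dominated convergence. A noise scale need not be an expected loss, and need not have any concavity, smoothness or additivity property.

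An \emph{additive relationship} is one of the form
\begin{equation}
y=f(x)+\eta, \label{eq:add}
\end{equation}
where $x$ is uniform on $[0,1]$, $f$ is bounded and measurable, and $\eta$ is independent of $x$ with density in $\cP$. Here $f$ is identifiable up to a constant, so the objection raised in \cite{Murrell} does not apply.

\begin{definition}
Let $S$ be a noise scale and let $\eps\ge0$. A dependence measure $D$ is \textbf{$(S,\eps)$-equitable for additive noise} if
\begin{equation}
S[\eta']>e^{\eps}S[\eta]\quad\Longrightarrow\quad D[x;y]>D[x;y'] \label{eq:def}
\end{equation}
for all additive relationships $y=f(x)+\eta$ and $y'=f'(x)+\eta'$ in which $y$ and $y'$ have the same distribution. (Primes never denote derivatives.)
\end{definition}

One may think of a single response and two candidate predictors. The predictor that leaves clearly less noise must win, whichever functions are involved. Nothing is asked when the noise sizes are close or the response distributions differ, and the numerical values of $D$ play no role. By Eq.\ \ref{eq:MI}, mutual information is $(e^h,0)$-equitable. By Eq.\ \ref{eq:two}, a strictly increasing function of $R^2$ would be $(\sqrt{12}\,\sigma,0)$-equitable.

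\section*{Only entropy can measure noise equitably}

\begin{theorem}\label{thm:noise}
Let $S$ be a noise scale. If some rank-based measure is $(S,\eps)$-equitable for additive noise, then
\begin{equation}
|\log S(q)-h(q)|\le10\eps\qquad\text{for every }q\in\cP. \label{eq:main}
\end{equation}
Consequently mutual information is $(S,20\eps)$-equitable for additive noise. In particular, an $(S,0)$-equitable rank-based measure exists if and only if $S=e^h$.
\end{theorem}

The proof first eliminates $D$, leaving a condition on $S$ alone. We then describe densities by their ``profiles,'' in which entropy is linear. The condition on $S$ will force $\log S$ to be nearly additive in the profile, and a symmetry argument will identify the additive part as entropy. Until the proof is complete, $D$ is a fixed rank-based measure satisfying Eq.\ \ref{eq:def}.

\subsection*{Exchanging signal and noise}

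A \emph{triple} $(\xi,u,v)$ consists of three independent variables, where $\xi$ has a density in $\cP$ and $u$ and $v$ take finitely many values. The sum $\xi+u+v$ can be read in two ways: as signal $u$ plus noise $\xi+v$, or as signal $v$ plus noise $\xi+u$. The response is the same in both readings, so Eq.\ \ref{eq:def} compares them.

Two triples $(\xi,u,v)$ and $(\tilde\xi,\tilde u,\tilde v)$ are \emph{matched} if they can be defined on one probability space so that $\tilde u$, $\tilde v$ and $\tilde\xi+\tilde u+\tilde v$ are, almost surely, strictly increasing functions of $u$, $v$ and $\xi+u+v$ respectively. This relation is symmetric, and it is preserved when $u$ and $v$ are interchanged in both triples.

\begin{lemma}\label{lem:ex}
For matched triples, $s[\xi+u]-s[\xi+v]>\eps$ implies $s[\tilde\xi+\tilde u]-s[\tilde\xi+\tilde v]\ge-\eps$.
\end{lemma}

\begin{proof}
Let $y$ and $\tilde y$ be the two sums. Divide $[0,1]$ into consecutive intervals whose lengths are the probabilities of the values of $u$. Using fresh randomness, draw $x_1$ uniformly from the interval corresponding to $u$. Then $x_1$ is uniform, $u$ and $\tilde u$ are step functions of $x_1$, and $x_1$ is independent of $(\xi,v)$ and also of $(\tilde\xi,\tilde v)$. So $(x_1,y)$ and $(x_1,\tilde y)$ are additive relationships, with noise terms $\xi+v$ and $\tilde\xi+\tilde v$. They have the same copula, and hence the same score $D_1$. Construct $x_2$ from $v$ in the same way. The relationships $(x_2,y)$ and $(x_2,\tilde y)$ have noise terms $\xi+u$ and $\tilde\xi+\tilde u$, and share a score $D_2$.

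The hypothesis and Eq.\ \ref{eq:def}, applied to $y$, give $D_1>D_2$. If the conclusion failed, Eq.\ \ref{eq:def} applied to $\tilde y$ would give $D_2>D_1$.
\end{proof}

\subsection*{Profiles}

A \emph{step density} is one that takes a positive constant value on each of finitely many bounded intervals and vanishes elsewhere. Its \emph{profile} is the step function
\[
z(t)=-\log q(F^{-1}(t)),\qquad 0\le t<1,
\]
where $F^{-1}$ is the quantile function of $q$. Step functions always have finitely many steps, and their values at the jumps are immaterial. Conversely, given any real step function $z$ on $[0,1)$, set
\[
Q_z(t)=\int_0^t e^{z(\tau)}\,d\tau,
\]
and let $q_z$ be the density with quantile function $Q_z$. Then $q_z$ has profile $z$, and
\begin{equation}
h(q_z)=\int_0^1 z(t)\,dt. \label{eq:hz}
\end{equation}
Any other step density with profile $z$ is obtained from $q_z$ by a translation and the insertion of gaps.

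Write $s(z)=s(q_z)$. By (S1) and the normalization,
\begin{equation}
s(0)=0,\qquad s(z+\lambda)=s(z)+\lambda\quad\text{for constant }\lambda. \label{eq:shift}
\end{equation}
We say that step functions $z_n$ converge \emph{boundedly} to a step function $z$ if they are uniformly bounded and $\int|z_n-z|\to0$. In that case $q_{z_n}\to q_z$ in $\cP$, and so $s(z_n)\to s(z)$.\footnote{Let $\hat q_n=\exp(-z\circ Q_{z_n}^{-1})$ on the support of $q_{z_n}$, and $\hat q_n=0$ elsewhere. A change of variables gives $\int|q_{z_n}-\hat q_n|=\int_0^1|1-e^{z_n-z}|\to0$. Since $Q_{z_n}\to Q_z$ uniformly, $\hat q_n\to q_z$ at all but finitely many points. All these functions are uniformly bounded and vanish outside one bounded interval, so $\hat q_n\to q_z$ in $L^1$ as well. $\square$} Moreover, every $q\in\cP$ is a limit in $\cP$ of translates of densities of the form $q_z$.\footnote{Restrict $q$ to $[-n,n]$, average it over cells of width $1/n$, add the constant $e^{-n}/n$ on $[-n,n]$, and normalize. The resulting step densities have no gaps, share an exponential bound, and converge to $q$ in $L^1$. $\square$}

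We first show that gaps hardly affect $S$.

\begin{lemma}\label{lem:gap}
If the step density $q$ has profile $z$, then $|s(q)-s(z)|\le2\eps$.
\end{lemma}

\begin{proof}
By (S2) we may assume that the intervals making up $q$ have rational lengths, since each can be shortened slightly while keeping its probability. Suppose that $|s(q)-s(z)|>2\eps$, and let $\lambda$ be the average of $s(q)$ and $s(z)$. Choose a rational $\delta$ with $0<\delta<e^\lambda$ that divides all the lengths, and let $\xi$ be uniform on $[0,\delta)$. Cutting the intervals into pieces of length $\delta$ shows that $q$ and $q_z$ are the densities of $\xi+u$ and $\xi+\tilde u$. Here $\tilde u$ is a strictly increasing function of $u$, and the values of each are spaced at least $\delta$ apart.

Let $L$ exceed the diameters of the supports of $q$ and $q_z$, and let $v$ take values in $\{0,L,\dots,(k-1)L\}$. Move the law of $v$ linearly from the point mass at $0$ to the uniform law. By (S2), $s[\xi+v]$ changes continuously. It starts at $\log\delta<\lambda$, and by (S3) it ends above $\lambda$ if $k$ is large. We can therefore choose $v$ with $s[\xi+v]=\lambda$.

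The sums $\xi+u+v$ and $\xi+\tilde u+v$ are both ordered lexicographically by $(v,u,\xi)$. Hence $(\xi,u,v)$ and $(\xi,\tilde u,v)$ are matched. But one of $s[\xi+u]$ and $s[\xi+\tilde u]$ lies above $\lambda+\eps$ and the other lies below $\lambda-\eps$, contradicting Lemma \ref{lem:ex}.
\end{proof}

\subsection*{Approximate additivity}

The next lemma is the heart of the proof. It uses a noise term built from combs of narrow teeth. The spacing of each comb controls how much that comb is spread out when a given signal is added. The widths of the teeth can be changed freely without changing any ranks.

\begin{lemma}\label{lem:add}
For all step functions $z$ and $w$, we have $|s(z+w)-s(z)-s(w)|\le10\eps$.
\end{lemma}

\begin{proof}
Put $\Delta_w(z)=s(z+w)-s(z)$. Suppose first that $w=\log d$, where the step function $d$ takes positive integer values. We claim that there are no step functions $z,\tilde z$ and positive integer $k$ with
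\begin{equation}
\Delta_w(z)>\log k+5\eps\qquad\text{and}\qquad\Delta_w(\tilde z)<\log k-5\eps. \label{eq:straddle}
\end{equation}

Assume otherwise. Divide $[0,1)$ into consecutive intervals, of lengths $m_1,\dots,m_n$, on which $z$, $\tilde z$ and $d$ take constant values $z_j$, $\tilde z_j$ and $d_j$. Define the widths
\begin{equation}
\ell_j=\kappa\, m_je^{z_j},\qquad\tilde\ell_j=\kappa\, m_je^{\tilde z_j}, \label{eq:widths}
\end{equation}
with $\kappa>0$ so small that none exceeds $1/k$. Let $K$ be a common multiple of the $d_j$, and let $M$ be a large integer. Draw the following variables independently:
\begin{itemize}
\item $j\in\{1,\dots,n\}$ with probabilities $m_j$;
\item $i$ uniform on $\{0,\dots,M-1\}$, and $T$ uniform on $[0,1)$;
\item $u$ uniform on $\{0,\dots,K-1\}$, and $v$ uniform on $\{0,1/k,\dots,(k-1)/k\}$.
\end{itemize}
Set
\[
\xi=jMK+id_j+\ell_jT,\qquad\tilde\xi=jMK+id_j+\tilde\ell_jT.
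\]
The point $p=jMK+id_j+u+v$ is a multiple of $1/k$. It lies in $[jMK,(j+1)MK)$, so it determines $j$. The sums $\xi+u+v=p+\ell_jT$ and $\tilde\xi+u+v=p+\tilde\ell_jT$ are therefore both ordered lexicographically by $(p,T)$. Thus $(\xi,u,v)$ and $(\tilde\xi,u,v)$ are matched.

We now compute profiles. Given $j$, the variable $\xi+v$ is uniform on $Mk$ disjoint intervals of length $\ell_j$. Its unconditional density there is $m_j/(Mk\ell_j)$, so its profile is
\[
z+\log(M\kappa)+\log k.
\]
For $\xi+u$, let $N_j(r)$ be the number of pairs $(i,u)$ with $id_j+u=r$. On the tooth starting at $jMK+r$ the density is $m_jN_j(r)/(MK\ell_j)$. The profile is therefore
\[
z+\log(M\kappa)+w_M,
\]
where $w_M$ takes the value $\log(K/N_j(r))$ on an interval of length $m_jN_j(r)/(MK)$, these intervals being arranged in order of $(j,r)$. The function $w_M$ does not depend on the widths. The same two formulas thus hold for $\tilde\xi$, with $\tilde z$ in place of $z$.

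Any $K$ consecutive integers contain exactly $K/d_j$ multiples of $d_j$. Hence $1\le N_j(r)\le K/d_j$ for every attainable $r$, and $N_j(r)=K/d_j$ whenever $K-1\le r\le(M-1)d_j$. Fewer than $2K$ attainable values of $r$ lie outside this range, and given $j$ each has probability at most $1/M$. It follows that $0\le w_M\le\log K$, and that $w_M=w$ outside a set of measure at most $2K/M$. So $w_M\to w$ boundedly as $M\to\infty$.

By Lemma \ref{lem:gap} and Eq.\ \ref{eq:shift},
\begin{align*}
s[\xi+u]-s[\xi+v]&\ge\Delta_{w_M}(z)-\log k-4\eps,\\
s[\tilde\xi+u]-s[\tilde\xi+v]&\le\Delta_{w_M}(\tilde z)-\log k+4\eps.
\end{align*}
For large $M$, Eq.\ \ref{eq:straddle} makes the first difference greater than $\eps$ and the second less than $-\eps$. This contradicts Lemma \ref{lem:ex} and proves the claim.

Now apply the claim with $d$ replaced by $k'd$, for a positive integer $k'$. This adds $\log k'$ to $\Delta_w$, so Eq.\ \ref{eq:straddle} remains impossible when $\log k$ is replaced by $\log(k/k')$. These numbers are dense in $\mathbb{R}$. Hence $\Delta_w(z)-\Delta_w(\tilde z)\le10\eps$ for all $z$ and $\tilde z$. Since $\Delta_w(0)=s(w)$, the lemma holds for this $w$.

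By Eq.\ \ref{eq:shift}, the inequality in the lemma is unaffected by adding a constant to $w$. It therefore holds whenever $e^w$ takes rational values, and by bounded convergence it holds for every $w$.
\end{proof}

\subsection*{Identifying the additive part}

We now apply the doubling argument of Hyers \cite{Hyers}. By Lemma \ref{lem:add}, the terms $2^{-n}s(2^nz)$ and $2^{-n-1}s(2^{n+1}z)$ differ by at most $10\eps\,2^{-n-1}$. So the limit $A(z)=\lim_n2^{-n}s(2^nz)$ exists, and
\begin{equation}
|s(z)-A(z)|\le10\eps. \label{eq:hyers}
\end{equation}
Applying Lemma \ref{lem:add} to $2^nz$ and $2^nw$ and dividing by $2^n$ gives $A(z+w)=A(z)+A(w)$. Thus $A$ is linear over the rationals. By Eq.\ \ref{eq:shift}, $A(\lambda)=\lambda$ for every constant $\lambda$.

The functional $A$ is also continuous under bounded convergence. Indeed, if $z_n\to0$ boundedly and $m$ is a positive integer, then $m|A(z_n)|\le|s(mz_n)|+10\eps$ and $s(mz_n)\to0$. So $\limsup_n|A(z_n)|\le10\eps/m$ for every $m$.

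\begin{lemma}\label{lem:mean}
For every step function $z$, we have $A(z)=\int_0^1z$.
\end{lemma}

\begin{proof}
For a positive integer $N$ let $z^{(N)}(t)=z(Nt\bmod1)$. We first show that $A(z^{(N)})=A(z)$.

Fix an integer $k$ with $\log(k/N)>5\eps$. Given $z$, take $\tilde z=0$ and define $m_j$, $\ell_j$ and $\tilde\ell_j$ as in Eq.\ \ref{eq:widths}. Draw $j$, $T$ and $v$ as before. This time set $\xi=j+\ell_jT$ and $\tilde\xi=j+\tilde\ell_jT$, and let $u$ be uniform on $\{0,n,\dots,(N-1)n\}$. Both sums are ordered lexicographically by $(u,j,v,T)$, so $(\xi,u,v)$ and $(\tilde\xi,u,v)$ are matched. The profiles of $\xi+u$ and $\xi+v$ are
\[
z^{(N)}+\log(\kappa N)\qquad\text{and}\qquad z+\log(\kappa k).
\]
Those of $\tilde\xi+u$ and $\tilde\xi+v$ are the constants $\log(\kappa N)$ and $\log(\kappa k)$. By Lemma \ref{lem:gap},
\[
s[\tilde\xi+v]-s[\tilde\xi+u]\ge\log(k/N)-4\eps>\eps.
\]
Lemma \ref{lem:ex} then gives $s[\xi+v]-s[\xi+u]\ge-\eps$, and a second use of Lemma \ref{lem:gap} gives
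\[
s(z^{(N)})-s(z)\le\log(k/N)+5\eps.
\]
The right side does not depend on $z$. Replacing $z$ by $2^mz$, dividing by $2^m$ and letting $m\to\infty$ yields $A(z^{(N)})\le A(z)$. The same inequality for $-z$ gives equality.

Now let $z$ be constant on each of $N\ge2$ equal subintervals of $[0,1)$. For uniformly distributed $t$, the values $z^{(N^i)}(t)$, $i=0,1,2,\dots$, are the same function of successive base-$N$ digits of $t$. They are therefore independent and identically distributed. By the law of large numbers, the averages $m^{-1}\sum_{i<m}z^{(N^i)}$ converge boundedly to the constant $\int z$. The value of $A$ on each average is $A(z)$, so continuity gives $A(z)=\int z$. Every step function is a bounded limit of functions of this kind, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Eqs.\ \ref{eq:hz} and \ref{eq:hyers} and Lemma \ref{lem:mean} give Eq.\ \ref{eq:main} for each $q_z$. Both $s$ and $h$ are translation invariant and continuous on $\cP$, so the bound extends to all of $\cP$. If now $s[\eta']-s[\eta]>20\eps$, then $h[\eta']>h[\eta]$. When $y$ and $y'$ have the same distribution, Eq.\ \ref{eq:MI} turns this into $I[x;y]>I[x;y']$.
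\end{proof}

\subsection*{Consequences}

Reshef et al.\ \cite{Reshef20} quantify approximate equitability by ``interpretable intervals,'' the ranges of relationship strength compatible with a given score. Theorem \ref{thm:noise} applies to this formulation when strength is the log ratio $\Phi=\log(S[y]/S[\eta])$.

\begin{corollary}
Let $D$ be rank-based and let $S$ be a noise scale.
\begin{itemize}
\item[(a)] Suppose that additive relationships with equal values of $D$ never differ in $\Phi$ by more than $\eps$. Then $|\Phi-I[x;y]|\le20\eps$ for every additive relationship.
\item[(b)] Suppose that $D=g(\Phi)$ on all additive relationships, with $g$ one-to-one. Then $S=e^h$, and $D[x;y]=g(I[x;y])$ on these relationships.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), define $D^*$ by replacing each value of $D$ with the infimum of $\Phi$ over the additive relationships having that value. Then $D^*$ is rank-based, and $\Phi-\eps\le D^*\le\Phi$ on additive relationships. So $D^*$ satisfies Eq.\ \ref{eq:def}, and we may apply Eq.\ \ref{eq:main} to $y$ and to $\eta$. Part (b) is the case $\eps=0$.
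\end{proof}

The proof of Theorem \ref{thm:noise} uses discontinuous $f$ and discontinuous noise densities. In part (b) this is immaterial for continuous measures. Suppose that $g$ is continuous, and that $D$ converges whenever uniformly bounded $f_n$ converge almost everywhere and the noise densities converge in $\cP$. Then the identity $D=g(\Phi)$ passes to limits. It therefore need only be assumed for smooth $f$ and smooth, strictly positive noise densities.

In the exact case even (S1) need not be assumed. It is enough for $S$ to satisfy (S2) and (S3) and to assign the value $\ell$ to uniform noise on $[0,\ell]$, for every $\ell>0$.\footnote{Lemmas \ref{lem:ex} and \ref{lem:gap} use only these properties. With $\eps=0$ they show that $S$ depends on a step density only through its profile. Write a step variable with rational interval lengths as $\eta=\xi+u$, as in Lemma \ref{lem:gap}, and let $v$ be uniform on $\{0,L,\dots,(k-1)L\}$. Then $S[\xi+v]=k\delta$ and $S[a\xi+av]=ak\delta$. The triples $(\xi,u,v)$ and $(a\xi,au,av)$ are matched, so $S[\eta]>k\delta$ implies $S[a\eta]\ge ak\delta$. Every positive rational can serve as $k\delta$, so $S[a\eta]\ge aS[\eta]$. This inequality and translation invariance extend to $\cP$ by (S2). Replacing $(a,\eta)$ by $(1/a,a\eta)$ gives (S1). $\square$} Theorem \ref{thm:noise} thus covers any such rule for saying which uniform noise is ``as noisy as'' a given one.

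\section*{Only mutual information is equitable}

A condition on additive relationships cannot determine $D$ on copulas that do not arise from them. To reach all copulas we let the shape of the noise vary with $x$. Write $S[y|x]$ for the noise scale of the conditional density of $y$ at a given $x$. This does not refer to any function $f$, so no question of identifiability arises.

\begin{definition}
A dependence measure $D$ is \textbf{$(S,\eps)$-equitable for general noise} if
\begin{equation}
\inf_xS[y'|x]>e^{\eps}\sup_xS[y|x]\quad\Longrightarrow\quad D[x;y]>D[x;y'] \label{eq:gen}
\end{equation}
whenever $x$ is uniform on $[0,1]$, the variables $y$ and $y'$ have the same density in $\cP$, and all their conditional densities lie in $\cP$.
\end{definition}

This includes Eq.\ \ref{eq:def}. It compares two relationships only when one is noisier than the other everywhere, so it does not prescribe how noise should be averaged over $x$. We also need a weak form of continuity.

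\begin{definition}
A rank-based measure $D$ is \textbf{regular} if it is continuous on the set of $n\times n$ checkerboards for each fixed $n$, and if $D(C_n)\to D(C)$ for every copula $C$ as $n\to\infty$ through powers of two.
\end{definition}

\begin{theorem}\label{thm:unique}
Let $D$ be a regular rank-based measure that is $(S,\eps)$-equitable for general noise, for some noise scale $S$. Then for any two pairs of variables with continuous distribution functions,
\begin{equation}
I[x;y]>I[x';y']+21\eps\quad\Longrightarrow\quad D[x;y]\ge D[x';y']. \label{eq:order}
\end{equation}
If $\eps=0$, then $D[x;y]=g(I[x;y])$ for a continuous, strictly increasing function $g:[0,\infty]\to[-\infty,\infty]$. Conversely, every measure of this form is regular, rank-based, and $(e^h,0)$-equitable for general noise.
\end{theorem}

\begin{proof}
The converse follows from Eq.\ \ref{eq:MI} and the properties of mutual information reviewed above.

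For the direct part, let $W(x,t)$ and $W'(x,t)$ be the densities of two $n\times n$ checkerboards with $I(W)>I(W')+21\eps$. We will perturb them slightly, and then find one increasing transformation of $t$ after which each has a conditional entropy that does not depend on $x$.

Let $X_1,\dots,X_n$ be the bins of $x$. Divide each of the $n$ bins of $t$ into $2n$ equal strips, labeled $1,\dots,2n$. Define $V(x,t)=n\,\mathbf{1}(x\in X_i)$ when $t$ has label $i\le n$, and $V=1$ otherwise. Similarly define $V'(x,t)=n\,\mathbf{1}(x\in X_i)$ when $t$ has label $n+i$, and $V'=1$ otherwise. Both have uniform marginals. So
\[
W_\delta=(1-\delta)W+\delta V,\qquad W'_\delta=(1-\delta)W'+\delta V'
\]
are checkerboards on the fixed $2n^2\times2n^2$ grid. For all small $\delta>0$ we still have $I(W_\delta)>I(W'_\delta)+21\eps$.

For $x\in X_i$ put $J_i=\int W_\delta\log W_\delta\,dt$, and define $J'_i$ likewise. The averages of these numbers over $i$ are $I(W_\delta)$ and $I(W'_\delta)$. Define a step function by
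\[
z(t)=\begin{cases}
(2/\delta)\,(J_i-I(W_\delta))&\text{if $t$ has label }i\le n,\\
(2/\delta)\,(J'_i-I(W'_\delta))&\text{if $t$ has label }n+i.
\end{cases}
\]
Its values sum to zero over the first $n$ labels, and also over the last $n$. Thus $z$ has mean zero on every bin of $t$, which gives $\int Wz\,dt=\int W'z\,dt=0$. Each label occupies total length $1/(2n)$. So for $x\in X_i$,
\[
\int W_\delta\,z\,dt=\delta\int Vz\,dt=J_i-I(W_\delta),
\qquad
\int W'_\delta\,z\,dt=J'_i-I(W'_\delta).
\]

Draw $(x,t)$ from $W_\delta$ and set $y=Q_z(t)$. Define $y'$ from $W'_\delta$ using the same map. Both responses have density $q_z$. The conditional density of $y$ at the point $Q_z(t)$ is $W_\delta(x,t)e^{-z(t)}$. This is a step density, and for $x\in X_i$ its entropy is
\[
h[y|x]=-J_i+\int W_\delta\,z\,dt=-I(W_\delta).
\]
In the same way $h[y'|x]=-I(W'_\delta)$ for every $x$. Theorem \ref{thm:noise} now gives
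\[
\inf_xs[y'|x]-\sup_xs[y|x]\ \ge\ I(W_\delta)-I(W'_\delta)-20\eps\ >\ \eps,
\]
and so, by Eq.\ \ref{eq:gen},
\begin{equation}
D(W_\delta)>D(W'_\delta). \label{eq:strict}
\end{equation}
Letting $\delta\to0$ gives $D(W)\ge D(W')$. For arbitrary copulas with $I(C)>I(C')+21\eps$, we apply this to $C_n$ and $C'_n$, with $n$ a large power of two, and pass to the limit. This proves Eq.\ \ref{eq:order}.

Now let $\eps=0$. Let $R_\theta$ be the mixture, with weights $1-\theta$ and $\theta$, of the independence copula and the diagonal $n\times n$ checkerboard. The function $I(R_\theta)$ is continuous and convex, and vanishes only at $\theta=0$. It therefore increases strictly from $0$ to $\log n$. Given a copula with $0<I(C)<\infty$, choose $n$ and $\theta\in(0,1)$ with $I(R_\theta)=I(C)$. By Eq.\ \ref{eq:order},
\[
D(R_{\theta_-})\le D(C)\le D(R_{\theta_+})\qquad\text{for }\theta_-<\theta<\theta_+,
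\]
and continuity gives $D(C)=D(R_\theta)$. The only copula with $I=0$ is $R_0$. Hence $D=g(I)$ wherever $I$ is finite, with $g$ continuous and nondecreasing.

Given $0\le a<b<\infty$, choose checkerboards with $a<I(W')<I(W)<b$. For small $\delta$, Eq.\ \ref{eq:strict} gives $g(a)\le D(W'_\delta)<D(W_\delta)\le g(b)$. So $g$ is strictly increasing. Finally, if $I(C)=\infty$, then $D(C)=\lim_ng(I(C_n))=\sup g$, which we take as $g(\infty)$.
\end{proof}

\section*{Toy examples}

Three examples show how familiar choices fail. First consider $R^2$. Let $\xi$ be uniform on $[0,1)$, let $u$ be uniform on $\{0,\dots,k-1\}$ with $k\ge2$, and let $v$ equal $L\ge k$ with probability $k^{-2}$ and $0$ otherwise. Put $y=\xi+u+v$. Changing $L$ changes no ranks. At $L=k$,
\[
R^2[u;y]>\frac{k^2-1}{k^2+12},\qquad R^2[v;y]<\frac{12}{k^2+12},
\]
whereas $R^2[u;y]\to0$ and $R^2[v;y]\to1$ as $L\to\infty$. For large $k$, each of the two predictors can thus explain almost all or almost none of the variance, and no rank-based measure can tell which. The mean absolute deviation and Gini's mean difference fare no better. For noise uniform on two distant unit intervals they are arbitrarily large while $h=\log2$, so Eq.\ \ref{eq:main} fails for every $\eps$.

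The R\'enyi lengths ignore gaps, and so escape this example. For a profile taking values $z_1$ and $z_2$ on the two halves of $[0,1)$ they give
\[
s(z)=\frac{1}{1-\alpha}\log\frac{e^{(1-\alpha)z_1}+e^{(1-\alpha)z_2}}{2}.
\]
In the construction of Lemma \ref{lem:add}, take $d_1=k^2$, $d_2=1$ and $M\to\infty$. Adding $u$ then spreads the first comb by a factor $k^2$ and leaves the second alone, while adding $v$ spreads both by a factor $k$. Entropy declares a tie. The ratio of R\'enyi lengths approaches either $k$ or $1/k$ as $z_1-z_2\to\pm\infty$, although the ranks never change. So these scales admit no finite tolerance either.

Finally, let $y$ be uniform on $[0,1]$, written as a staircase with $k\ge2$ equal steps plus uniform noise of width $1/k$. Every noise scale assigns this noise the size $1/k$. But MIC equals $1$ for every $k$, a saturation pointed out in \cite{KA}, and so does the maximal correlation. Neither is $(S,\eps)$-equitable for any $S$ or $\eps$, even though the maximal correlation is self-equitable.

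\section*{Discussion}

Reshef et al.\ asked for a score that tracks noise, and Kinney and Atwal asked for one with strong invariance properties. Theorem \ref{thm:unique} shows that, for regular rank-based measures, the first demand implies the second. Symmetry in $x$ and $y$, invariance under non-monotonic transformations, self-equitability and DPI all follow from $D=g(I)$. Theorem \ref{thm:noise} shows where the $R^2$-based definition goes wrong. Using ranks commits one to measuring noise by entropy, and restricting to independent noise does not lift this commitment.

Other characterizations of mutual information are known. The closest is due to Jiao et al.\ \cite{Jiao}. They assume that dependence is the reduction in optimal expected loss afforded by side information, and show that on finite alphabets with at least three letters a data processing axiom forces mutual information. Fullwood \cite{Fullwood} assumes a strong additivity law. Frankel and Volij \cite{FV} give an ordinal characterization, in the setting of segregation indices, based on separability and subdivision axioms. Wang and Gohari \cite{WG} work within a family of measures generated by convex functions. Hall \cite{Hall} characterizes $e^h$ among measures of spread, assuming invariance under all measure-preserving maps together with product, projection and mixture rules. The present results assume no formula or composition rule for $D$, none beyond scaling for $S$, and invariance of $D$ only under increasing maps. They also hold with an explicit error bound. The easy direction, that $e^h$ yields an analog of $R^2$ unchanged by monotonic transformations, is well known \cite{Linfoot,Li}. Our final step, from additivity to an expectation, follows an idea of de Finetti \cite{deFinetti}.

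It is essential that Eq.\ \ref{eq:def} compares noise of different shapes. This distinguishes it from the noise-monotonicity of Ansari and Fuchs \cite{AF}, in which one noise term is rescaled while $f$ is held fixed. Suppose, for instance, that only Gaussian noise is allowed. Of two relationships with the same response distribution, the noisier can then be realized as a degraded version of the other, and no measure satisfying DPI reverses their order. Mutual information is singled out when the shape of the noise is unknown, just as the form of $f$ is.

Our results have limits. They do not address statistical power or the difficulty of estimation. They require the size of the noise to be a property of the noise alone, and so do not cover sizes computed after transforming by the distribution of $y$. Their tolerance is a ratio of noise sizes, imposed at every signal strength; we have not proved an analog that constrains only weak relationships. We have also made no attempt to optimize the constants. Within these limits, a rank-based measure of association can be equitable only to the extent that it agrees with mutual information.

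\end{document}
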